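\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}

\title{Uniformly randomized nonlinear Kaczmarz converges beyond\\ the Newton threshold, and greedy sampling does not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear Kaczmarz method is usually regarded as a cheap substitute for Newton's method, and its selection rules are compared by their rates. In this paper, we show that the rule also decides from how far away the method converges. Let the Jacobian be $L$-Lipschitz, with rows of norm about one and smallest singular value at least $\sigma$. Newton's method is guaranteed to converge only for initial residuals of order $\sigma^2/L$. We first prove that the undamped Kaczmarz method with uniform sampling converges from residuals of order $\sigma/L$, at the rate known for linear systems and with constants independent of the dimension. No selection rule improves this order. We then prove that greedy selection loses the whole gain. The cyclic rule, the maximum residual and maximum distance rules with any sample size $\beta\ge2$, and their block versions can all stall at residuals of order $\sigma^2/L$, forever or for an exponentially long time. Applications to semilinear elliptic equations and generalized linear models are given.
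\end{abstract}

\section{Introduction}

We study the system of nonlinear equations
\[
f(x)=0,
\]
where $f=[f_1,\dots,f_m]^T:\R^n\to\R^m$ is continuously differentiable. Newton's iteration $x_{k+1}=x_k-f'(x_k)^\dagger f(x_k)$ needs the whole Jacobian at every step. The nonlinear Kaczmarz iteration needs one row:
\begin{equation}\label{nk}
x_{k+1}=x_k-\frac{f_{i_k}(x_k)}{\|\nabla f_{i_k}(x_k)\|^2}\nabla f_{i_k}(x_k).
\end{equation}
The index $i_k$ may be cyclic or random \cite{WLBG,YLG}. Following the sampling Kaczmarz--Motzkin method for linear problems \cite{DHN,HM}, Zhang, Li and Tang \cite{ZLT} proposed to take the most violated equation in a random sample, and added four block variants. Their bounds and experiments favor greedy selection over uniform selection, and their experiments favor blocks over single equations.

These comparisons concern speed. For a nonlinear problem, one must first know from which starting points a method converges. The analyses in \cite{WLBG,ZLT} assume a tangential cone condition for each $f_i$. This condition forces the level sets of $f_i$ to be flat, and under it no step (\ref{nk}) increases the error, whatever the index. Other results are local \cite{MS} or assume star-convexity \cite{YLG}.

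The classical benchmark is Mysovskikh's theorem \cite{OR,PT}. Suppose that $m=n$, that $f'$ is $L$-Lipschitz, and that $\|f'(x)^{-1}\|\le1/\sigma$ for all $x$. Scale the equations so that their gradients have norm about one at $x_0$; then $1/\sigma$ measures the conditioning. Newton's method converges if
\begin{equation}\label{newton}
L\|f(x_0)\|<2\sigma^2 .
\end{equation}
The root lies within distance $\|f(x_0)\|/\sigma$, so (\ref{newton}) lets the Jacobian change by only $O(\sigma)$ on the way to it. The theory of the closely related stochastic gradient method meets the same barrier. The results of \cite{BBM,OS} allow larger changes, but they shrink the step, and hence the rate, by a factor of order $\sigma^2/\|f'\|^2$. Liu et al.\ \cite{LDBDM} keep long steps under an aiming condition, which they derive for nonlinear least squares when the Jacobian changes by $O(\sigma^2/\|f'\|)$.

We prove that (\ref{nk}) with uniform sampling passes this barrier without any damping. It converges at the linear rate of Strohmer and Vershynin \cite{SV}, up to a constant in the exponent, as soon as
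\begin{equation}\label{ours}
L\|f(x_0)\|\le c\,\sigma ,
\end{equation}
where $c$ depends only on the allowed failure probability. The Jacobian may thus change by a fixed amount, however small $\sigma$ is. We also prove that no selection rule improves the order of (\ref{ours}). In contrast, the cyclic method and all six methods of \cite{ZLT} can fail at a constant multiple of the threshold (\ref{newton}). The only exception is the single-sample method with sample size one, which is uniform sampling.

The reason for the difference is the following. On an ill-conditioned problem the iterates fluctuate quickly and drift slowly. Under uniform sampling the drift is nearly a gradient flow, and the fluctuations are of the size of the residual, independently of $\sigma$. Under greedy sampling the drift has a rotational part, which a mild nonlinearity can turn into a trap.

Several tools come from earlier work. Our potential is a variant of the Moreau envelope used by Davis and Drusvyatskiy \cite{DD}. The comparison with a frozen linearization over a long time window follows the analyses of label noise in \cite{BGVV,DML}. The closed curves in Section~\ref{sec:greedy} come from the standard construction behind Chow's theorem \cite{Mo}.

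Section~\ref{sec:pre} fixes the notation and hypotheses. Section~\ref{sec:uniform} proves the convergence theorem and its sharpness. Sections~\ref{sec:greedy} and~\ref{sec:block} treat the single sample-based and multiple samples-based greedy methods. Two applications are given in Section~\ref{sec:app}, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $v^{(i)}$ for the $i$th entry of $v$, $e_i$ for the $i$th coordinate vector, and $[m]=\{1,\dots,m\}$. As in \cite{ZLT}, the normalized residual and Jacobian are
\[
u(x)=W(x)f(x),\qquad G(x)=W(x)f'(x),\qquad W(x)=\operatorname{diag}\big(\|\nabla f_i(x)\|^{-1}\big).
\]
A step (\ref{nk}) with index $i$ is then $x\mapsto x-u^{(i)}(x)G(x)^Te_i$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Previous results}

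We consider the following methods from \cite{WLBG,ZLT}. The score of an index $i$ is $|f_i(x_k)|$ under the maximum residual (MR) rule and $|u^{(i)}(x_k)|$ under the maximum distance (MD) rule.
\begin{itemize}
\item[(1)] NK: the indices are taken cyclically.
\item[(2)] NURK: the indices are independent and uniform on $[m]$.
\item[(3)] MR-SNK and MD-SNK: $i_k$ has the largest score in a uniformly random subset of $[m]$ of size $\beta$.
\item[(4)] MR-BSNK1 and MD-BSNK1: $x_{k+1}=x_k-f'_{\mathcal I}(x_k)^\dagger f_{\mathcal I}(x_k)$. The block $\mathcal I$ consists of the index chosen in (3) and all indices outside the sample whose score is at least as large.
\item[(5)] MR-BSNK2 and MD-BSNK2: the same update, where $\mathcal I$ contains the best index from each part of a random partition of $[m]$ into $\nu$ nonempty parts.
\end{itemize}

The precise form of (\ref{newton}), which we use only for comparison, is the following.

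\begin{lemma}[\cite{PT}]
Let $f'$ be $L$-Lipschitz on $\R^n$, and let $\|f'(x)^Th\|\ge\sigma\|h\|$ for all $x$ and $h$. If (\ref{newton}) holds, then Newton's method converges to a root.
\end{lemma}

The proofs need one definition and two standard facts.

\begin{definition}\label{def:reg}
Let $L>0$ and $0<\sigma\le1$, and let $\B$ be the closed ball with center $x_0$ and radius $1/(2L)$. The pair $(f,x_0)$ is \emph{$(L,\sigma)$-regular} if $1\le\|\nabla f_i(x_0)\|\le2$ for all $i$ and, for all $x,y\in\B$,
\begin{align}
\|f'(x)-f'(y)\|&\le L\|x-y\|,\label{lip}\\
\|G(x)^Tu(x)\|&\ge\sigma\|u(x)\|.\label{pl}
\end{align}
\end{definition}

The condition at $x_0$ is a normalization, since scaling an equation does not change (\ref{nk}). By (\ref{lip}), $1/2\le\|\nabla f_i\|\le5/2$ on $\B$. Hence Mysovskikh's hypothesis $\|f'(x)^Th\|\ge\sigma_0\|h\|$ implies (\ref{pl}) with $\sigma=2\sigma_0/5$. Condition (\ref{pl}) is weaker and also admits $m>n$.

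\begin{lemma}[\cite{OR}, Section 6.3]\label{lem:brouwer}
Let $H$ be a continuous vector field on a closed ball with center $q$. If $\langle H(p),p-q\rangle\ge0$ on the boundary, then $H$ has a zero in the ball.
\end{lemma}

\begin{lemma}[\cite{DZ}, Section 3.1]\label{lem:chain}
Consider a finite irreducible Markov chain with transition matrix $P$ and stationary distribution $\pi$, and let $\kappa>0$. There are $c,C>0$ such that, from any initial state and with probability at least $1-Ce^{-cN}$, the frequency of every transition $j\to i$ in $N$ steps is within $\kappa$ of $\pi_jP_{ji}$.
\end{lemma}

\section{Convergence analysis of uniform sampling}\label{sec:uniform}

We first present four lemmas and then the convergence theorem. Let $(f,x_0)$ be $(L,\sigma)$-regular. Replacing $f(x)$ by $2Lf(x/(2L))$ multiplies the iterates and residuals by $2L$ and preserves $\sigma$. In the lemmas we may therefore assume that $L=1/2$, so that $\B$ has radius one.

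Let $\eps>0$ be a sufficiently small absolute constant. In the lemmas, $C$ is absolute and does not depend on $\eps$. Put
\[
T=\Big\lceil\frac m{\eps\sigma}\Big\rceil,\qquad \lambda=\frac mT\in\Big[\frac{\eps\sigma}2,\eps\sigma\Big],\qquad \Phi(x,p)=\|u(p)\|^2+\lambda\|x-p\|^2 .
\]
A pair $(x,q)$ with $q\in\B$ is \emph{admissible} if $\|x-x_0\|\le1/2$ and $\Phi(x,q)\le\eps^2\lambda^2$. A point $p\in\B$ is an \emph{anchor} of $x$ if
\begin{equation}\label{anchor}
G(p)^Tu(p)=\lambda(x-p).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $x,y\in\B$ and $D=\|x-y\|$. There are a diagonal matrix $\Theta$ and a matrix $E$ such that
\begin{equation}\label{Gvar}
G(y)=\Theta\,(G(x)+E),\qquad\|\Theta-I\|\le D,\qquad\|E\|\le D.
\end{equation}
Moreover,
\begin{equation}\label{uvar}
\|u(y)-u(x)-G(x)(y-x)\|\le D\,(\|u(y)\|+D).
\end{equation}
\end{lemma}

\begin{proof}
Each $\|\nabla f_i\|$ is at least $1/2$ and is $(1/2)$-Lipschitz on $\B$. So $\Theta=W(y)W(x)^{-1}$ and its inverse are both within $D$ of $I$. Taking $E=W(x)(f'(y)-f'(x))$ gives (\ref{Gvar}). Next, $u(x)+G(x)(y-x)=\Theta^{-1}u(y)-W(x)r$, where the Taylor remainder $r$ of $f$ has norm at most $D^2/4$. This gives (\ref{uvar}).
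\end{proof}

\begin{lemma}\label{lem:anchor}
If $(x,q)$ is admissible, then $x$ has an anchor $p$ with $\Phi(x,p)\le(1+4\eps^2\lambda)\Phi(x,q)$.
\end{lemma}

\begin{proof}
Let $\rho=\|u(q)\|\le\eps\lambda$. Consider any $p$ with $D=\|p-q\|\le2\eps\sqrt\lambda$; such points lie in $\B$. By (\ref{uvar}), the vector $v=u(p)+G(p)(q-p)$ satisfies
\[
\|v\|^2\le\rho^2+2\rho^2D+\big(2\rho+(\rho+D)^2\big)D^2\le(1+4\eps^2\lambda)\rho^2+\tfrac12\lambda D^2 .
\]
Here we used $2\rho^2D\le4\rho^4/\lambda+\lambda D^2/4$ and $2\rho+(\rho+D)^2\le\lambda/4$. Put $H(p)=G(p)^Tu(p)+\lambda(p-x)$. Expanding the squares gives
\[
\|v\|^2+\lambda\|x-q\|^2=\Phi(x,p)-2\langle H(p),p-q\rangle+\|G(p)(q-p)\|^2+\lambda D^2 .
\]
Together these yield
\begin{equation}\label{anc2}
\Phi(x,p)+\tfrac12\lambda D^2\le(1+4\eps^2\lambda)\Phi(x,q)+2\langle H(p),p-q\rangle .
\end{equation}
When $D=2\eps\sqrt\lambda$, the left side is at least $2\eps^2\lambda^2$, so $\langle H(p),p-q\rangle>0$. By Lemma~\ref{lem:brouwer}, $H$ has a zero in the ball. This zero is an anchor, and (\ref{anc2}) gives the bound.
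\end{proof}

The next lemma shows that the sampling noise does not accumulate. No singular value appears in it.

\begin{lemma}\label{lem:noise}
Let $A\in\R^{m\times n}$ have rows $a_i^T$ of norm at most one, and let $M=A^TA/m$. Let $i_0,i_1,\dots$ be independent and uniform on $[m]$, and let $\xi_t\in\R^m$ depend only on $i_0,\dots,i_{t-1}$. If $z_0=0$ and
\[
z_{t+1}=(I-M)z_t-A^T\big(\xi_t^{(i_t)}e_{i_t}-\xi_t/m\big),
\]
then $\sum_{t=1}^T\E\|z_t\|^2\le\sum_{t=0}^{T-1}\E\|\xi_t\|^2$.
\end{lemma}

\begin{proof}
The forcing terms are martingale differences. Hence
\[
\E\|z_t\|^2\le\frac1m\sum_{s<t}\sum_{i=1}^m\E\big[(\xi_s^{(i)})^2\big]\,\|(I-M)^{t-1-s}a_i\|^2 .
\]
Since $0\preceq M\preceq I$ and $a_i$ lies in the range of $M$,
\[
\sum_{k\ge0}\|(I-M)^ka_i\|^2\le a_i^TM^\dagger a_i=m\,(AA^\dagger)_{ii}\le m .
\]
Summing the first inequality over $t$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:window}
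Let $\|x-x_0\|\le1/2$, let $p$ be an anchor of $x$ with $\Phi:=\Phi(x,p)\le2\eps^2\lambda^2$, and put $\Delta=\|x-p\|$. Let $y_0=x,y_1,\dots$ be NURK iterates, and let $\tau$ be uniform on $[T]$ and independent of them. Let $\mathcal S$ be the event that $\|y_t-p\|\le2\eps\sqrt\lambda$ for all $t\le\tau$. Then $\Phi\le2\eps\Delta^2$, and there is a point $q=q(\tau)\in\B$ such that
\begin{align}
\E\big[1_{\mathcal S}\,\Phi(y_\tau,q)\big]&\le\Phi-\tfrac13\lambda\Delta^2,\label{w1}\\
\mathbb P(\mathcal S^c)&\le C\Delta^2/(\eps^2\lambda),\label{w2}\\
\E\Big[1_{\mathcal S}\Big(\|y_\tau-x\|^2+\lambda\max_{t\le\tau}\|y_t-x\|^2\Big)\Big]&\le C\Delta^2 .\label{w3}
\end{align}
\end{lemma}

\begin{proof}
Put $A=G(p)$, $b=u(p)$, $\rho=\|b\|$, $M=A^TA/m$ and $R=2\eps\sqrt\lambda$. By (\ref{pl}) and (\ref{anchor}), $\sigma\rho\le\lambda\Delta$. Since $\lambda\le\eps\sigma\le\eps$, we have
\begin{equation}\label{sizes}
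\rho\le\eps\Delta,\qquad\Phi\le2\eps\Delta^2,\qquad\rho^2\le2\eps^2\lambda^2,\qquad\Delta^2\le2\eps^2\lambda .
\end{equation}
Let $d_t=y_t-p$ and $D_t=\|d_t\|$. Let $\theta$ be the first $t\le T$ with $D_t>R$, or $T$ if there is none. We freeze $y_t=y_\theta$ for $t>\theta$, which changes nothing on $\mathcal S$. The quantities $u_t,v_t,\xi_t,\eta_t,E_t$ are defined below for $t<\theta$ and are set to zero for $t\ge\theta$. We write
\[
\av(X_t)=\frac1T\sum_{t=0}^{T-1}\E X_t,\qquad Y=\av\big(D_t^21_{\{t<\theta\}}\big).
\]

\emph{Step 1: moment bounds.} Let $u_t=u(y_t)$ and $v_t=u_t-G(y_t)d_t$. By (\ref{uvar}), $\|v_t\|\le\rho+D_t(\rho+D_t)\le2\rho+RD_t$, so
\begin{equation}\label{vb}
\|v_t\|^2\le8\rho^2+8\eps^2\lambda D_t^2\qquad\text{and}\qquad\|v_t\|^2\le C\eps^2\lambda^2 .
\end{equation}
With $i=i_t$, the update gives
\begin{equation}\label{fejer}
D_{t+1}^2\le D_t^2-(u_t^{(i)})^2+2u_t^{(i)}v_t^{(i)}\le D_t^2-\tfrac12(u_t^{(i)})^2+2(v_t^{(i)})^2 .
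\end{equation}
Thus $\E D_{t+1}^2\le(1+16\eps^2/T)\E D_t^2+16\rho^2/m$. It follows that $\E D_t^2\le C\Phi/\lambda$, and then $\E\|v_t\|^2\le C\Phi$ by (\ref{vb}). Summing (\ref{fejer}) now gives
\begin{equation}\label{m2}
\av(\|u_t\|^2)\le C\Phi,\qquad\E\max_{t\le T}D_t^2\le C\Phi/\lambda .
\end{equation}
Next, multiply (\ref{fejer}) by its consequence $D_{t+1}^2\le D_t^2+2(v_t^{(i)})^2$. This gives
\[
D_{t+1}^4\le D_t^4-\tfrac12D_t^2(u_t^{(i)})^2+4D_t^2(v_t^{(i)})^2+4(v_t^{(i)})^4 .
\]
Summing, and using (\ref{sizes}) and (\ref{vb}), we obtain
\begin{equation}\label{m4}
\E D_T^4+\frac1{2\lambda}\av\big(D_t^2\|u_t\|^2\big)\le\Delta^4+\frac4\lambda\av\big(D_t^2\|v_t\|^2+\|v_t\|^4\big)\le C\eps^2\lambda(\Delta^2+Y).
\end{equation}

\emph{Step 2: comparison with the linearization at $p$.} By (\ref{Gvar}), write $G(y_t)=\Theta_t(A+E_t)$. Put $\xi_t=\Theta_tu_t$ and $\eta_t=\xi_t-b-Ad_t$. For $t<\theta$, Lemma~\ref{lem:basic} gives
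\[
\|\xi_t\|\le2\|u_t\|,\qquad\|E_t\|\le D_t,\qquad\|\eta_t\|\le R\,(2\|u_t\|+D_t).
\]
The update $d_{t+1}=d_t-\xi_t^{(i)}(A+E_t)^Te_i$ can be written as
\[
d_{t+1}=(I-M)d_t-\tfrac1mA^Tb-\omega_{1,t}-\omega_{2,t}-\omega_{3,t},
\]
where
\[
\omega_{1,t}=A^T\big(\xi_t^{(i)}e_i-\xi_t/m\big),\qquad\omega_{2,t}=\tfrac1mA^T\eta_t,\qquad\omega_{3,t}=\xi_t^{(i)}E_t^Te_i .
\]
Starting from zero, define $h_{t+1}=(I-M)h_t-A^Tb/m$ and $z_{j,t+1}=(I-M)z_{j,t}-\omega_{j,t}$ for all $t<T$. Let $z_t=z_{1,t}+z_{2,t}+z_{3,t}$. Then
\begin{equation}\label{dec}
d_t=(I-M)^td_0+h_t+z_t\qquad(t\le\theta).
\end{equation}
By (\ref{anchor}), $A^Tb/m=d_0/T$. Hence $\|h_t\|\le\Delta$ for $t\le T$.

We bound the three parts of $z_t$. Lemma~\ref{lem:noise} and (\ref{m2}) give
\[
\frac1T\sum_{t=1}^T\E\|z_{1,t}\|^2\le C\Phi\le C\eps\Delta^2 .
\]
Since $\|A\|^2\le m$, all vectors $z,\eta$ satisfy $\|z-A^T(Az+\eta)/m\|^2\le\|z\|^2+(\|\eta\|^2-\|Az\|^2)/m$. Therefore
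\[
\E\|z_{2,t}\|^2\le\lambda^{-1}\av(\|\eta_s\|^2)\le C\eps^2(\Delta^2+Y).
\]
The conditional mean of $\omega_{3,t}$ is $E_t^T\xi_t/m$, whose norm is at most $2D_t\|u_t\|/m$. Its conditional second moment is at most $4D_t^2\|u_t\|^2/m$. We apply the Cauchy--Schwarz inequality to the means and orthogonality to the centered parts. By (\ref{m4}),
\[
\E\|z_{3,t}\|^2\le8(\lambda^{-2}+\lambda^{-1})\av\big(D_s^2\|u_s\|^2\big)\le C\eps^2(\Delta^2+Y).
\]
Altogether, $\E\|z_\tau\|^2\le C\eps\Delta^2+C\eps^2Y$. On the other hand, (\ref{dec}) gives $Y\le8\Delta^2+2\E\|z_\tau\|^2$. For small $\eps$ we conclude that
\begin{equation}\label{zb}
Y\le C\Delta^2,\qquad\E\|z_\tau\|^2\le C\eps\Delta^2 .
\end{equation}
Now (\ref{w2}) follows from (\ref{m4}) and $\mathbb P(\mathcal S^c)\le\E D_T^4/R^4$. The bound (\ref{w3}) follows from (\ref{m2}), (\ref{dec}) and (\ref{zb}).

\emph{Step 3: decrease of the potential.} The vectors $g_t=A^T(b+Ah_t)$ satisfy $h_{t+1}=h_t-g_t/m$ and $g_t=\lambda(I-M)^td_0$. Hence $\|b+Ah_{t+1}\|^2\le\|b+Ah_t\|^2-\|g_t\|^2/m$, and $\|g_t\|$ is nonincreasing. It follows that $\|b+Ah_t\|^2\le\rho^2-\lambda(t/T)\|(I-M)^td_0\|^2$, and so
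\begin{equation}\label{model}
\|b+Ah_t\|^2+\lambda\|(I-M)^td_0\|^2\le\Phi-\lambda\frac tT\Delta^2 .
\end{equation}
Let $q=p+h_\tau$. By (\ref{uvar}), $\|u(q)\|\le\|b+Ah_\tau\|+\Delta\|u(q)\|+\Delta^2$. Since $\|b+Ah_\tau\|\le\rho\le\eps\Delta$, this gives first $\|u(q)\|\le\Delta$ and then $\|u(q)\|\le\|b+Ah_\tau\|+2\Delta^2$. By (\ref{sizes}),
\[
\|u(q)\|^2\le\|b+Ah_\tau\|^2+C\eps\lambda\Delta^2 .
\]
Combining this with (\ref{dec}) and (\ref{model}), we have on $\mathcal S$
\[
\Phi(y_\tau,q)\le\Phi-\lambda\frac\tau T\Delta^2+C\eps\lambda\Delta^2+\lambda\big(2\Delta\|z_\tau\|+\|z_\tau\|^2\big).
\]
The right side is nonnegative also outside $\mathcal S$. By (\ref{zb}), its expectation is at most $\Phi-(\frac12-C\sqrt\eps)\lambda\Delta^2$, which proves (\ref{w1}).
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $(f,x_0)$ be $(L,\sigma)$-regular, let $0<\alpha<1$, and suppose that
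\begin{equation}\label{cond}
L\|f(x_0)\|\le c\sqrt\alpha\,\sigma .
\end{equation}
Then, with probability at least $1-\alpha$, the NURK iterates stay in $\B$, converge to a root $x_\star$, and satisfy
\begin{equation}\label{rate}
\|x_k-x_\star\|^2\le\frac C\alpha\,\frac{\|f(x_0)\|^2}{\sigma^2}\exp\Big(-\frac{c\,\sigma^2k}m\Big)\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Assume $L=1/2$ as above. We divide the iteration into windows, which play no role in the method itself. Start with $k_0=0$ and $q_0=x_0$. If the pair $(x_{k_j},q_j)$ is admissible, choose an anchor $p_j$ by Lemma~\ref{lem:anchor} and apply Lemma~\ref{lem:window} with a fresh $\tau$. If $\mathcal S$ occurs, put $k_{j+1}=k_j+\tau$ and $q_{j+1}=q$. The construction stops if a pair is not admissible or if $\mathcal S$ fails. Each stage has finitely many outcomes, so the choice of anchors raises no question of measurability.

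Define
\begin{gather*}
\Psi_j=\Phi(x_{k_j},q_j),\qquad\Delta_j=\|x_{k_j}-p_j\|,\\
V_j=\|x_{k_{j+1}}-x_{k_j}\|^2+\lambda\max_{k_j\le k\le k_{j+1}}\|x_k-x_{k_j}\|^2,
\end{gather*}
and set each of these to zero if the construction stops before it is defined. Note that $\Psi_0\le\|f(x_0)\|^2$. Let $\gamma=1-\lambda/2$, and let $\E^j$ denote expectation conditioned on the first $j$ windows. We have $\Phi(x_{k_j},p_j)\le2\eps\Delta_j^2\le\Delta_j^2/6$, so (\ref{w1}) and Lemma~\ref{lem:anchor} give
\[
\E^j\Psi_{j+1}\le(1-\lambda)(1+4\eps^2\lambda)\Psi_j-\tfrac16\lambda\Delta_j^2\le\gamma\Psi_j-\tfrac16\lambda\Delta_j^2 .
\]
Thus $\Psi_j$ is a nonnegative supermartingale that tends to zero almost surely, and
\begin{equation}\label{sum}
\lambda\sum_j\gamma^{-j}\E\Delta_j^2\le6\Psi_0 .
\end{equation}

By the maximal inequality, $\sup_j\Psi_j>\eps^2\lambda^2$ has probability at most $\Psi_0/(\eps\lambda)^2$. By (\ref{w2}) and (\ref{sum}), the probability that $\mathcal S$ fails in some window is at most $C\Psi_0/(\eps\lambda)^2$. By (\ref{w3}) and (\ref{sum}), the variable $\Xi=\lambda^{-1}\sum_j\gamma^{-j}V_j$ has mean at most $C\Psi_0/\lambda^2$. Recall that $\lambda\ge\eps\sigma/2$. If $c$ in (\ref{cond}) is small enough, then with probability at least $1-\alpha$ neither bad event occurs and
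\[
\Xi\le C\Psi_0/(\alpha\lambda^2)\le1/8 .
\]
We work on this event. The definition of $\Xi$ and the Cauchy--Schwarz inequality give
\[
V_J/\lambda\le\gamma^J\Xi,\qquad\Big(\sum_{j\ge J}\sqrt{V_j}\Big)^2\le2\gamma^J\Xi .
\]
Taking $J=0$ shows that every constructed $x_{k_j}$ is within $1/2$ of $x_0$. So every pair is admissible, the construction never stops, and all iterates lie in $\B$. The same two bounds show that $x_k$ converges to a point $x_\star$, with $\|x_k-x_\star\|^2\le C\gamma^J\Xi$ for $k_J\le k\le k_{J+1}$. Here $J\ge k/T-1$, so $\gamma^J\le2\exp(-\lambda^2k/(2m))$. This is (\ref{rate}). Finally, $\Psi_j\to0$ implies $q_j\to x_\star$ and $u(q_j)\to0$, so $f(x_\star)=0$.
\end{proof}

\begin{remark}
The failure probability is at most $C(L\|f(x_0)\|/\sigma)^2$. Under (\ref{cond}), the root may be at distance of order $1/L$ from $x_0$, while (\ref{newton}) confines it to distance $2\sigma/L$. The method needs no knowledge of $L$ or $\sigma$.
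\end{remark}

\begin{remark}
The proof uses only (\ref{pl}), Lemma~\ref{lem:basic}, and the fact that the rows of $G$ have norm at most one. Suppose that (\ref{lip}), $\|\nabla f_i\|\le1$ and the Polyak--\L{}ojasiewicz inequality $\|f'^Tf\|\ge\sigma\|f\|$, with $\sigma\le1$, hold on $\B$. Then these facts hold with $u=f$ and $G=f'$. So Theorem~\ref{thm:main} also holds for the stochastic gradient method $x_{k+1}=x_k-f_{i_k}(x_k)\nabla f_{i_k}(x_k)$ with unit step, without the aiming condition of \cite{LDBDM}.
\end{remark}

The order of (\ref{cond}) cannot be improved, even under global hypotheses and with a free choice of indices.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, for all small $\delta>0$, some smooth $f:\R^2\to\R^2$ and some $x_0$ have the following properties. On all of $\R^2$, $f'$ is $C$-Lipschitz and $\|f'^{-1}\|\le C/\delta$. Moreover, $1\le\|\nabla f_i(x_0)\|\le2$ and $\|f(x_0)\|=3\delta/2$. Yet for every index sequence, the iterates (\ref{nk}) satisfy $\|f(x_k)\|\ge\delta/2$ for all $k$.
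\end{theorem}

\begin{proof}
Choose a smooth $a:\R\to[1,3/2]$ that equals one outside $(1/2,3/2)$ and satisfies $(sa(s))'<0$ at $s=1$. Choose a smooth nondecreasing $\vartheta$ that is the identity on $[-1,1]$ and is locally constant outside $[-2,2]$. Put
\[
f_1(y,s)=y+(a(s)-1)\vartheta(y),\qquad f_2(y,s)=f_1(y,s)-\delta s,\qquad x_0=(0,3/2).
\]
The first and second derivatives are bounded uniformly in $\delta$, and $|\det f'|=\delta\,\partial_yf_1\ge\delta$. The stated bounds on $f$ follow.

Let $r_i=f_i/\delta$, so that $r_2=r_1-s$. In the region $1/2\le s\le3$, $|r_1|\le4$, we have $|y|\le4\delta$ and $f_1=a(s)y$. There,
\[
\nabla f_1=(a,\ \delta r_1a'/a),\qquad\nabla f_2=(a,\ \delta r_1a'/a-\delta).
\]
A step with index $i$ changes $y$ by $O(\delta|r_i|)$ and $s$ by $O(\delta^2|r_i|)$. By Taylor's formula, it replaces $r_i$ by $O(\delta^2|r_i|)$. Hence a run of equal indices leaves $r_i=O(\delta^2)$, and it moves $s$ as its first step does, up to $O(\delta^4)$.

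Suppose that $s\in[1,2]$ and $r_1=O(\delta^2)$. This holds at $x_0$, where the index 1 has no effect. A run of the index 2 changes $s$ by $-\delta^2s/a^2+O(\delta^4)$ and leaves $r_1=s+O(\delta^2)$. The next run of the index 1 changes $s$ by $-\delta^2s^2a'/a^3+O(\delta^4)$ and restores $r_1=O(\delta^2)$. The total change of $s$ is
\[
-\delta^2\,\frac{s\,(sa(s))'}{a(s)^3}+O(\delta^4).
\]
This is positive near $s=1$ and negative near $s=2$. By induction, $s\in[1,2]$ after each pair of runs, and $s$ is always within $O(\delta^2)$ of this interval. This includes the case of a final infinite run. Therefore $\|f(x_k)\|\ge\delta s/\sqrt2\ge\delta/2$.
\end{proof}

\section{Single sample-based greedy methods}\label{sec:greedy}

In this section and the next, constants may depend on $m$ and on the parameters of the method, but not on the small number $\delta>0$.

A family of pairs $(f,x_0)$ indexed by $\delta$ is \emph{at the Newton scale} if each pair is $(C\delta,c\delta)$-regular and $\|f(x_0)\|\le C\delta$. Such a family satisfies $L\|f(x_0)\|\le C\sigma^2$. By Theorem~\ref{thm:main}, with probability $1-O(\delta^2)$ the NURK method converges on it, with $\|x_k-x_\star\|^2\le C\delta^{-2}e^{-c\delta^2k}$.

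A method \emph{stalls} on the family if, for small $\delta$ and with probability at least $1-e^{-c/\delta^2}$,
\begin{equation}\label{stall}
\|f(x_k)\|\ge c\delta\qquad\text{for all }k\le e^{c/\delta^2}.
\end{equation}
It \emph{stalls forever} if this lower bound surely holds for all $k$.

Our examples are built from inconsistent linear systems $Ay+b=0$. We first isolate the behavior that the rule must show on them. Each rule considered here depends only on the previous index and on the ordering of the scores.

\begin{definition}\label{def:pattern}
Let $A\in\R^{m\times l}$ have full column rank and unit rows $a_i^T$, and let $Z=\ker A^T$. Let $\Omega\subseteq Z$ be nonempty and open. Let $P$ be an irreducible stochastic matrix on a set $\mathcal J\subseteq[m]$, with stationary distribution $\pi$. For $j\in\mathcal J$, let $Y_j:Z\to\R^l$ be linear, and put $r_{ji}(b)=a_i^TY_j(b)+b^{(i)}$. These data form a \emph{rotating pattern} for a rule if the following hold.
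\begin{itemize}
\item[(P1)] For $b\in\Omega$ and $j\in\mathcal J$, the numbers $|r_{ji}(b)|$, $i\in[m]$, are distinct. With these scores and previous index $j$, the rule selects $i$ with probability $P_{ji}$.
\item[(P2)] If $P_{ji}>0$, then $Y_j(b)-r_{ji}(b)a_i=Y_i(b)$ and $\|(I-a_ia_i^T)(I-a_ja_j^T)\|<1$.
\item[(P3)] The map $\Lambda b=\sum_{j,i}\pi_jP_{ji}r_{ji}(b)e_i$ on $Z$ has rank at least three and is not symmetric.
\end{itemize}
\end{definition}

By (P2) and stationarity, $A^T\Lambda b=\sum_{j,i}\pi_jP_{ji}(Y_j(b)-Y_i(b))=0$. So $\Lambda$ does map $Z$ into $Z$. The next lemma constructs a region that traps the flow $\dot z=-\varphi'(z)^T\Lambda\varphi(z)$.

\begin{lemma}\label{lem:tube}
Let $\Lambda$ be a nonsymmetric linear map of rank at least three on a Euclidean space $Z$, and let $\Omega\subseteq Z$ be nonempty and open. There are a compact set $\mathcal T=\{\chi\le0\}\subset\Omega\setminus\{0\}$, with $\chi$ smooth near $\mathcal T$ and $\min\chi<0$, and a smooth diffeomorphism $\varphi$ of $Z$, equal to the identity outside a compact set, such that $\varphi(\mathcal T)=\mathcal T$ and
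\begin{equation}\label{inward}
\langle\Lambda\varphi(z),\varphi'(z)\nabla\chi(z)\rangle\ge2\qquad\text{whenever }\chi(z)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\Lambda-\Lambda^T\ne0$. Choose $b_0\in\Omega$ such that $\psi=\Lambda b_0$ is nonzero and, if $S$ has rank two, lies outside the range of $S$. This is possible because $\Lambda$ has rank at least three. The form $\langle S\cdot,\cdot\rangle$ does not vanish on $\psi^\perp$. Otherwise $S=\psi g^T-g\psi^T$ for some $g$, and $S$ would have rank two with $\psi$ in its range. So there are $v_1,v_2\perp\psi$ with $\langle Sv_1,v_2\rangle=2$.

Let $w(t)=v_1\cos t+v_2\sin t$. The function $\langle\Lambda w,w'\rangle$ has mean one over a period, so $\vartheta(t)=\int_0^t(1-\langle\Lambda w,w'\rangle)$ is periodic. For $\varrho>0$, consider the embedded closed curve
\[
\Gamma(t)=b_0+\varrho\,w(t)+\varrho^2\vartheta(t)\,\psi/\|\psi\|^2 .
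\]
It satisfies $\langle\Lambda\Gamma,\Gamma'\rangle=\varrho^2+O(\varrho^3)$. Fix $\varrho$ so small that this is positive and $\Gamma$ lies in $\Omega$.

On a thin tubular neighborhood $\mathcal U\subset\Omega$ of $\Gamma$, let $X(z)$ be the tangent vector $\Gamma'$ at the point of $\Gamma$ nearest to $z$. We may assume that $\langle\Lambda z,X(z)\rangle>0$ on $\mathcal U$; in particular $0\notin\mathcal U$. Let $\chi(z)=\operatorname{dist}(z,\Gamma)^2-\varrho_1^2$, with $\varrho_1>0$ so small that $\mathcal T\subset\mathcal U$. Then $X\perp\nabla\chi$ on $\mathcal U$.

Take a smooth function $\zeta$ with compact support in $\mathcal U$ that equals one near $\mathcal T$. For $K>0$, let $\varphi$ be the time-one map of the vector field $K\zeta\chi X$. This flow preserves $\chi$. On $\{\chi=0\}$ the field vanishes, and its derivative $KX\nabla\chi^T$ has square zero. So $\varphi(z)=z$ and $\varphi'(z)=I+KX\nabla\chi^T$ there. The left side of (\ref{inward}) is therefore
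\[
\langle\Lambda z,\nabla\chi(z)\rangle+4K\varrho_1^2\langle\Lambda z,X(z)\rangle,
\]
which is at least two for large $K$.
\end{proof}

\begin{lemma}\label{lem:trap}
Suppose that a rule has a rotating pattern, and take $\varphi$ from Lemma~\ref{lem:tube}. On $\R^l\times Z\cong\R^m$, define
\begin{equation}\label{example}
f(y,z)=Ay+\delta\varphi(z).
\end{equation}
Then $f'$ is $C\delta$-Lipschitz and $\|f'^{-1}\|\le C/\delta$ everywhere. For suitable starting points, the family is at the Newton scale and the rule stalls, with either score. It stalls forever if $P$ is a permutation matrix.
\end{lemma}

\begin{proof}
The two terms in (\ref{example}) lie in orthogonal subspaces, and $\varphi'$, its inverse and $\varphi''$ are bounded. This gives the bounds on $f'$. It also gives $1\le\|\nabla f_i\|\le1+O(\delta^2)$, and $\|f(y,z)\|\ge c\delta$ for $z\in\mathcal T$.

Let $z_0$ minimize $\chi$. Take $j_0\in\mathcal J$ as the initial previous index, and put $y_0=\delta Y_{j_0}(\varphi(z_0))$. Then $\|f(x_0)\|\le C\delta$. It remains to bound the time at which $z_k$ leaves $\mathcal T$.

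Let $j_k$ be the index that produced $x_k=(y_k,z_k)$. Put $b_k=\varphi(z_k)$ and $w_k=y_k/\delta-Y_{j_k}(b_k)$, so that
\[
f_i(x_k)=\delta\big(r_{j_ki}(b_k)+a_i^Tw_k\big).
\]
Suppose that $z_k\in\mathcal T$, that $\|w_k\|\le1$, and that the next index $i$ satisfies $P_{j_ki}>0$. By (\ref{nk}) and (P2),
\[
z_{k+1}=z_k+O(\delta^2),\qquad w_{k+1}=(I-a_ia_i^T)w_k+O(\delta^2).
\]
Any two consecutive projections here form a strict contraction. So $w_k=O(\delta^2)$ as long as these suppositions have held. Conversely, suppose that $w_k=O(\delta^2)$ and $z_k\in\mathcal T$. By (P1) and compactness, both scores are then ordered like the numbers $|r_{j_ki}(b_k)|$. By induction, until $z_k$ leaves $\mathcal T$, we have $w_k=O(\delta^2)$ and $(j_k)$ agrees with a Markov chain with transition matrix $P$. During this time,
\[
\chi(z_{k+1})=\chi(z_k)-\delta^2H_{j_kj_{k+1}}(z_k)+O(\delta^4),\qquad H_{ji}(z)=r_{ji}(\varphi(z))\,\big(\varphi'(z)\nabla\chi(z)\big)^{(i)} .
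\]
The average $\sum_{j,i}\pi_jP_{ji}H_{ji}(z)$ is the left side of (\ref{inward}). It is therefore at least one on a layer $\{-2\kappa\le\chi\le0\}$, where $0<2\kappa<-\chi(z_0)$.

Divide time into intervals of $N=\lfloor c_1/\delta^2\rfloor$ steps. Choose $c_1$ so small that, within an interval and before exit, $\chi$ varies by less than $\kappa$ and each $H_{ji}$ by at most $1/4$. Call an interval typical if its transition frequencies are within $c_2$ of $\pi_jP_{ji}$, where $c_2\sum_{j,i}\max_{\mathcal T}|H_{ji}|\le1/4$.

Consider an interval that starts with $\chi\le-\kappa$. No exit occurs during it. If it starts with $\chi\le-2\kappa$, it ends with $\chi\le-\kappa$. If it starts in the layer and is typical, then $\chi$ changes by at most $-N\delta^2/2+O(N\delta^4)<0$. So no exit occurs before the end of the first atypical interval.

By Lemma~\ref{lem:chain}, each interval is atypical with probability at most $Ce^{-cN}$. A union bound over $e^{cN/2}$ intervals proves (\ref{stall}). If $P$ is a permutation matrix, every interval is typical for small $\delta$.
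\end{proof}

\begin{theorem}\label{thm:greedy}
Let $m\ge5$ and $2\le\beta\le m$. There is a family of smooth systems $f:\R^m\to\R^m$ at the Newton scale on which the MR-SNK and MD-SNK methods with sample size $\beta$ stall. On all of $\R^m$, $f'$ is $C\delta$-Lipschitz and $\|f'^{-1}\|\le C/\delta$. For $\beta=m$ both methods stall forever, and so does the cyclic NK method.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trap}, it suffices to find rotating patterns.

\emph{Case 1: $2\le\beta<m$.} Take $l=1$, $a_i=1$ and $Y_j(b)=-b^{(j)}$. Then $r_{ji}(b)=b^{(i)}-b^{(j)}$, and (P2) holds. Let $\Omega$ be a small neighborhood of the projection of $(3^{-i})_{i\in[m]}$ onto $Z$. For $b\in\Omega$, the indices in decreasing order of $|r_{ji}(b)|$ are
\[
1,\ \dots,\ j-1,\ m,\ m-1,\ \dots,\ j+1,\ j .
\]
The rule selects the index in position $s$ with probability $q_s=\binom{m-s}{\beta-1}/\binom m\beta$. This defines $P$. We have $q_1>q_2>0$ and $q_1>q_{m-1}$.

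State 1 can be reached from every state. So the set $\mathcal J$ of states reachable from 1 is closed and irreducible, and it contains $1$, $2$, $m-1$ and $m$. Extend $\pi$ by zero outside $\mathcal J$. Then $\Lambda$ is the restriction to $Z$ of the matrix $(I-P^T)\operatorname{diag}(\pi)$. This matrix has zero row and column sums, and its rank is $|\mathcal J|-1\ge3$. Hence $\Lambda$ has the same rank, and it is symmetric only if the chain is reversible. The chain is not reversible, because
\[
P_{12}P_{2m}P_{m1}=q_{m-1}q_2q_1<q_1q_2q_1=P_{1m}P_{m2}P_{21}.
\]

\emph{Case 2: $\beta=m$, and the cyclic rule.} First let $m=5$, with indices taken modulo five. Put $\theta=4\pi/5$, $a_j=(\cos j\theta,\sin j\theta)^T$ and $a_j^\perp=(-\sin j\theta,\cos j\theta)^T$. Let $P_{j,j+1}=1$ and $Y_j(b)=-b^{(j)}a_j+s_ja_j^\perp$, where $(s_j)$ is the unique 5-periodic solution of
\[
s_{j+1}=b^{(j)}\sin\theta+s_j\cos\theta .
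\]
The projection of $Y_j(b)$ onto the line $a_{j+1}^Ty+b^{(j+1)}=0$ is $Y_{j+1}(b)$. The norm in (P2) equals $|\cos\theta|<1$. So (P2) holds.

For $b=(1,\dots,1)^T\in Z$ we have $s_j=\cot(\theta/2)$ and
\[
r_{j,j+k}(b)=1-\cos k\theta+\cot(\theta/2)\sin k\theta .
\]
For $k=0,\dots,4$ these values are $0$, $2$, $(3-\sqrt5)/2$, $1$ and $(1+\sqrt5)/2$. They are distinct, and the largest occurs at $k=1$. So (P1) holds near this $b$, for the greedy rule and for the cyclic rule. For the latter we take $j_0=5$.

The complexification of $Z$ is spanned by the vectors $b^{(j)}=\omega^j$ with $\omega\in\{1,e^{\pm2\pi\mathrm i/5}\}$. For such a vector, $s_j=\omega^j\sin\theta/(\omega-\cos\theta)$. Since $r_{j,j+1}(b)=b^{(j+1)}-b^{(j)}\cos\theta+s_j\sin\theta$, we get
\[
\Lambda b=\frac{\omega+\bar\omega-2\cos\theta}{5(\omega-\cos\theta)}\,b .
\]
All three eigenvalues are nonzero, and two are not real. This proves (P3).

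For $m>5$, append to the resulting system $m-5$ new variables, each with the equation that it equals zero, and start them at zero. The greedy rule never selects these equations, and the cyclic rule does not move on them.
\end{proof}

\begin{remark}
For $\beta=1$, Case 1 gives $P_{ji}=1/m$ and $\Lambda=I/m$. The slow motion is then a gradient flow of $\|\varphi\|^2$, which has no trap. A second sampled equation is already enough to destroy this structure. The systems (\ref{example}) lie outside the hypotheses of \cite{ZLT}, so there is no conflict with the bounds stated there.
\end{remark}

\section{Multiple samples-based greedy methods}\label{sec:block}

The BSNK1 methods with $\beta=m$ and the BSNK2 methods with $\nu=1$ select a single index of largest score, so Theorem~\ref{thm:greedy} covers them. For the other parameters, the methods inherit the cycles of Newton's method.

\begin{theorem}\label{thm:block}
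Let $m\ge2$. There is a family of smooth systems $f:\R^2\to\R^m$ at the Newton scale, with Jacobian of full column rank everywhere, on which both BSNK2 methods with $\nu\ge2$ stall forever and both BSNK1 methods with $\beta<m$ stall.
\end{theorem}

\begin{proof}
Choose a smooth $\phi$ with $\phi'\ge1$ and $\phi(s)=s+\operatorname{sign}s$ for $|s|\ge1/4$. Put
\[
f_i(y,s)=y+i\,\delta\,\phi(s)\quad(i\in[m]),\qquad x_0=(0,1).
\]
The Jacobian is $C\delta$-Lipschitz, its rows have norm $1+O(\delta^2)$, and its smaller singular value is at least $c\delta$. Since $f(x)$ lies in the range of $f'(x)$, the vector $u(x)$ lies in the range of $G(x)$. So (\ref{pl}) holds with $\sigma=c\delta$, and the family is at the Newton scale. Also, $\|f(y,s)\|\ge c\delta$ for $|s|\ge1/4$.

At a point with $|s|\ge1/4$, any two or more of the linearized equations have the unique solution $(0,-\operatorname{sign}s)$. Hence the BSNK2 iterates alternate between $(0,1)$ and $(0,-1)$.

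For $1/4\le|s|\le2$, a step with a single equation keeps $y=O(\delta)$ and changes $s$ by $O(\delta^2)$. So the BSNK1 iterates can leave this region only after $c/\delta^2$ consecutive blocks of size one. At each step, with probability $1-\beta/m$, a given index of largest score lies outside the sample, and then the block has at least two indices. A union bound proves (\ref{stall}).
\end{proof}

\begin{remark}
The case $m=\nu=2$ is Newton's method, so the order of (\ref{newton}) is also sharp. Table~\ref{tab} summarizes the results.
\end{remark}

\begin{table}[ht]
\centering
\caption{Size of $L\|f(x_0)\|$ as $\sigma\to0$. The constant $C$ may depend on $m$ and $\beta$.}\label{tab}
\begin{tabular}{lcc}
\hline
Method & Converges below & Can fail or stall at\\ \hline
Newton & $2\sigma^2$ \cite{PT} & $C\sigma^2$ (Theorem~\ref{thm:block})\\
NURK & $c\,\sigma$ (Theorem~\ref{thm:main}) & $C\sigma$ (Theorem~\ref{thm:sharp})\\
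Any index rule in (\ref{nk}) & & $C\sigma$ (Theorem~\ref{thm:sharp})\\
NK, and MR/MD-SNK with $\beta\ge2$ & & $C\sigma^2$ (Theorem~\ref{thm:greedy})\\
MR/MD-BSNK1, MR/MD-BSNK2 & & $C\sigma^2$ (Theorems~\ref{thm:greedy}, \ref{thm:block})\\ \hline
\end{tabular}
\end{table}

\section{Applications}\label{sec:app}

Theorem~\ref{thm:main} is most useful when the structure of the problem keeps the Jacobian nonsingular. We give two such problems.

\subsection{Semilinear elliptic equations}

Consider $-\Delta v+\phi(v)=g$ on $(0,1)^d$, $d\le3$, with zero boundary values. Assume that $g$ is bounded and continuous, that $\phi(0)=0$, and that $0\le\phi'\le K$ and $|\phi''|\le K$. Central differences with mesh size $h$ give
\[
f(x)=\frac1{2d}\big(Sx+h^2(\phi(x)-g_h)\big),
\]
where $S$ is the standard stencil matrix with diagonal $2d$, and $\phi$ acts entrywise. For small $h$, the rows of $f'$ have norms in $[1,2]$. We also have $f'(x)\succeq2h^2I$, $L=Kh^2$ and $\|f(0)\|\le h^{2-d/2}\|g\|_\infty$.

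By Theorem~\ref{thm:main}, the NURK method started at zero converges with probability at least $1-CK^2\|g\|_\infty^2h^{4-d}$. This tends to one as the mesh is refined, however large the nonlinearity and the data are.

\subsection{Generalized linear models}

Let $X=[X_1,\dots,X_N]$ be a data matrix with no zero row, let $\phi_i$ be logistic losses, and let $\mu>0$ be the regularization parameter. The system used in \cite{YLG,ZLT} is
\[
\frac1{\mu N}Xv-w=0,\qquad v^{(i)}+\phi_i'(X_i^Tw)=0\quad(i\in[N]).
\]
Its Jacobian has a uniformly bounded inverse. Indeed, eliminating $v$ leaves the matrix $I+XHX^T/(\mu N)\succeq I$, where $H=\operatorname{diag}(\phi_i''(X_i^Tw))$ is bounded and nonnegative.

Zhang, Li and Tang suggested measuring the projections in a weighted norm. Take the norm $(\|v\|^2+\theta^{-2}\|w\|^2)^{1/2}$ with $0<\theta\le1$, which amounts to the substitution $w=\theta\tilde w$. Fix any starting point $(v_0,w_0)$. After the equations are normalized,
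\[
\sigma\ge c\,\theta,\qquad L\le C\theta^2,\qquad\|f(x_0)\|\le C,
\]
with constants that depend on the data and the starting point but not on $\theta$. So the undamped NURK method converges linearly with probability $1-O(\theta^2)$, with an exponent of order $\theta^2$ in (\ref{rate}). Newton's iterates do not depend on $\theta$, and the ratio $L\|f(x_0)\|/\sigma^2$ given by these bounds does not improve.

\section{Concluding remarks}\label{sec:end}

We have determined the order of the convergence region of the uniformly randomized nonlinear Kaczmarz method under Mysovskikh's hypotheses. In terms of the initial residual, it is larger than that of Newton's method by the factor $1/\sigma$, and it is optimal among all index rules. The cyclic method and the six greedy methods lose this factor in the worst case. This suggests sampling uniformly while the residual is large, and switching to a greedy or block rule near the root.

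The absolute constants in Theorem~\ref{thm:main} have not been optimized. The examples in Sections~\ref{sec:greedy} and~\ref{sec:block} are worst-case constructions and do not show how often stalling occurs in practice. It remains open whether the threshold (\ref{ours}) holds for random reshuffling, or for the rule of \cite{WLBG} that samples in proportion to the squared residuals.

\begin{thebibliography}{99}
\bibitem{BBM} R. Bassily, M. Belkin, S. Ma, On exponential convergence of SGD in non-convex over-parametrized learning, arXiv:1811.02564 (2018).
\bibitem{BGVV} G. Blanc, N. Gupta, G. Valiant, P. Valiant, Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process, Conference on Learning Theory, 2020.
\bibitem{DML} A. Damian, T. Ma, J. D. Lee, Label noise SGD provably prefers flat global minimizers, Advances in Neural Information Processing Systems, 2021.
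\bibitem{DD} D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29 (2019).
\bibitem{DHN} J. A. De Loera, J. Haddock, D. Needell, A sampling Kaczmarz--Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput. 39 (2017).
\bibitem{DZ} A. Dembo, O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.
\bibitem{HM} J. Haddock, A. Ma, Greed works: an improved analysis of sampling Kaczmarz--Motzkin, SIAM J. Math. Data Sci. 3 (2021).
\bibitem{LDBDM} C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma, Aiming towards the minimizers: fast convergence of SGD for overparametrized problems, arXiv:2306.02601 (2023).
\bibitem{MS} J. M. Mart\'inez, R. J. B. de Sampaio, Parallel and sequential Kaczmarz methods for solving underdetermined nonlinear equations, J. Comput. Appl. Math. 15 (1986).
\bibitem{Mo} R. Montgomery, A Tour of Subriemannian Geometries, Their Geodesics and Applications, American Mathematical Society, 2002.
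\bibitem{OR} J. M. Ortega, W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, 1970.
\bibitem{OS} S. Oymak, M. Soltanolkotabi, Overparameterized nonlinear learning: gradient descent takes the shortest path?, arXiv:1812.10004 (2018).
\bibitem{PT} B. Polyak, A. Tremba, Solving underdetermined nonlinear equations by Newton-like method, arXiv:1703.07810 (2017).
\bibitem{SV} T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).
\bibitem{WLBG} Q. Wang, W. Li, W. Bao, X. Gao, Nonlinear Kaczmarz algorithms and their convergence, J. Comput. Appl. Math. 399 (2022).
\bibitem{YLG} R. Yuan, A. Lazaric, R. M. Gower, Sketched Newton--Raphson, SIAM J. Optim. 32 (2022).
\bibitem{ZLT} Y. Zhang, H. Li, L. Tang, Greedy randomized sampling nonlinear Kaczmarz methods, arXiv:2209.06082 (2022).
\end{thebibliography}

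\end{document}
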